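# Short proofs of local convergence for Glasner's parameter identification algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** The three convergence theorems of Glasner (2021), on estimating parameters of a spatially discretized PDE from a near-equilibrium pattern, are given short proofs. Convergence of the projection-relaxation algorithm near a nondegenerate minimizer follows from one Taylor formula, under a step size bound twice as large as Glasner's. Convergence of regularized minimizers follows from the triangle inequality, provided the unregularized minimizer is unique and is approached by the regularized equilibrium sets, and the limit is an equilibrium. For gradient systems with a nondegenerate family of equilibria and a nondegenerate minimizer, those sets are constructed by one application of the implicit function theorem. An example shows that the first theorem can fail if the step size bound is replaced by Glasner's explicit choice of step constant. Local convergence is proved for every step constant outside an explicit resonant case.

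**Keywords** Parameter estimation · Gauss–Newton method · Degenerate equilibria

**Mathematics Subject Classification** 65K10 · 35Q93

## 1 Introduction

A pattern-forming system is often observed only once, when it is already close to a steady state. Its parameters may then be estimated by finding the equilibrium of a model which lies nearest to the observation. Glasner (2021) regularized this problem with a fidelity term of strength $C$. He proposed a projection-relaxation (PR) algorithm for fixed $C$, and a regularized minimum distance (RMD) algorithm which sends $C$ to zero.

His analysis consists of three theorems. The first asserts local convergence of the PR algorithm. The second and third together justify the limit $C\to0$ for gradient systems, even when equilibria are not isolated. All three are treated here, with the same numbering. Labels such as (G31) refer to equations in that paper.

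The PR algorithm is a damped Gauss–Newton method. Glasner's proof follows the usual local approach, in which the iteration is linearized and a spectral radius is estimated (Ortega and Rheinboldt 1970). Majorant conditions give quantitative results (Ferreira et al. 2011). The proof below uses the objective as a Lyapunov function, so that no derivative of the iteration, eigenvalue lemma or linear stability theorem is needed. This descent principle is classical (Hartley 1961; Zangwill 1969), and no novelty is claimed for it. In the present problem it also settles two points which Glasner's linearization leaves open: the effect of step halving, and the case of exact data, where the step size tends to zero.

One correction is necessary. Glasner's argument rests on a step size bound (G31), which is said to follow from an explicit choice of constant (G32). It does not follow, and with (G32) alone the first theorem is false. Theorem 1 is therefore proved under (G31), and in fact for steps up to twice as long. Theorem 4 covers every constant, including (G32), apart from a resonant case which contains the counterexample.

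Standard line search theory (Nocedal and Wright 2006) does not give Theorem 4, because the algorithm accepts any decrease, however small. Such a rule is known to allow persistent oscillation (Dennis and Schnabel 1983; Surjanovic et al. 2025). The telescoping identity used to exclude this appears to be new. It was suggested by the study of steepest descent on quadratics with twice the optimal step in Raydan and Svaiter (2002).

The third theorem concerns perturbation of a manifold of critical points, which is traditionally handled by Lyapunov–Schmidt reduction (e.g. Ambrosetti et al. 1987). Glasner expands two projected equations and solves them in succession, using two lemmas to identify a coefficient with a Hessian. The closest precedents for the proof below are Kamenskii et al. (2009), where a linear scaling brings a singular bifurcation equation within reach of the implicit function theorem, and the analysis of penalty trajectories through the Lagrange system in Fiacco and McCormick (1968). Here only the displacement from the curved manifold of equilibria is scaled. The gain is that invertibility can be read from an exact identity, equation (13). No bifurcation equation is formed, and no second derivative of the model or of the manifold is computed.

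Section 2 recalls the problem and the algorithms. Sections 3.1–3.3 prove the three theorems, independently of one another. General step constants are treated in Sect. 3.4, and the counterexample is given in Sect. 4.

## 2 Formulation of the problem

Let $U$ be a finite dimensional inner product space, and consider the model $u_t=N(u;\mu)$ with $u\in U$, $\mu\in P\subset\mathbb R^p$ and $N$ continuously differentiable. The target data is a point $u_T\in U$.

### 2.1 Regularization

For $C\ge0$, let $\mathcal M_C$ be the set of states $u$ which satisfy

$$N(u;\mu)+C(u_T-u)=0 \tag{1}$$

for some $\mu\in P$. The estimate is the parameter belonging to a solution of

$$\min_{u\in\mathcal M_C}\|u-u_T\|. \tag{2}$$

A minimizer and its parameter are written $(u^C,\mu^C)$, or $(u_0,\mu_0)$ when $C=0$. The RMD algorithm solves (2) along a sequence $C_n\to0$.

### 2.2 The projection-relaxation algorithm

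Fix $C$, and suppose that a branch of solutions of (1) is given by $u=u^*(\mu)$. Put

$$v_i=\frac{\partial u^*}{\partial\mu_i},\qquad A_{ik}=\langle v_i,v_k\rangle,\qquad f(\mu)=\tfrac12\|u^*(\mu)-u_T\|^2 .$$

Since $\langle u_T-u^*,v_k\rangle=-\partial f/\partial\mu_k$, projecting $u_T$ onto the tangent space gives the parameter increment

$$d(\mu)=-A(\mu)^{-1}\nabla f(\mu). \tag{3}$$

The initial step size is

$$\alpha(\mu)=\min\big(1,\;C_\alpha\|u_T-u^*(\mu)\|\big), \tag{4}$$

where $C_\alpha>0$ is the step constant. The value $C_\alpha=\infty$ is allowed, and means $\alpha\equiv1$.

At the iterate $\mu=\mu^{(j)}$, the algorithm tries $t=\alpha,\alpha/2,\alpha/4,\dots$ in turn. For each $t$ it forms the parameter $\mu+td$ and the state

$$\mathcal E^C\Big(u^*(\mu)+t\sum_i d_iv_i;\ \mu+td\Big),$$

where the relaxation map $\mathcal E^C$ is the long-time limit of the flow $u_t=N+C(u_T-u)$. The first trial with parameter in $P$ and state strictly closer to $u_T$ becomes $(\mu^{(j+1)},u^{(j+1)})$. As the limit $j\to\infty$ is of interest, the stopping tolerance is ignored. If $d=0$, the sequence is continued as a constant.

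## 3 Local convergence

### 3.1 Convergence of the PR algorithm

The hypotheses are those of Glasner (2021, Sect. 3.1), except that two derivatives suffice.

* (H1) The point $\mu^C$ is interior to $P$, the map $u^*$ is $C^2$ near it, and the $v_i(\mu^C)$ are linearly independent. Thus $A^0=A(\mu^C)$ is positive definite.
* (H2) The minimum is nondegenerate: $\nabla f(\mu^C)=0$ and $H=\nabla^2f(\mu^C)$ is positive definite.
* (H3) Relaxation selects the branch: $\mathcal E^C(u;\mu)=u^*(\mu)$ for $(u,\mu)$ near $(u^C,\mu^C)$, and $u^{(0)}=u^*(\mu^{(0)})$.

Write $\alpha_0=\alpha(\mu^C)$. In Glasner's notation $H=A^0-Q$, so his bound (G31) says that $A^0-\alpha_0H$ is positive definite. It will be enough that

$$2A^0-\alpha_0H\ \text{ is positive definite.} \tag{5}$$

This holds for all small $C_\alpha$. It holds for every $C_\alpha$ if $u_T=u^C$, since then $H=A^0$.

Let $B\subset P$ be a small closed ball about $\mu^C$ on which $A$ and $\nabla^2f$ are positive definite. At every point of $B$ other than $\mu^C$ we have $f>f(\mu^C)$, $d\neq0$ and $\alpha>0$. The compact set

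$$K=\{\mu\in B:\ f(\mu)\le f(\mu^{(0)})\}$$

shrinks to $\{\mu^C\}$ as $\mu^{(0)}\to\mu^C$, and $d(\mu^C)=0$. Hence, for $\mu^{(0)}$ close enough to $\mu^C$, every trial made from $K$ has its parameter in $B$ and is covered by (H3). Accepted trials lower $f$, so the iterates stay in $K$.

Since $\nabla f=-Ad$, Taylor's theorem gives, for each such trial and some $\xi\in B$,

$$f(\mu)-f(\mu+td)=\frac t2\; d\cdot\big(2A(\mu)-t\nabla^2f(\xi)\big)d. \tag{6}$$

Now assume (5). If $B$ is small, the matrix in (6) is positive definite for $t=\alpha(\mu)$, so the first trial is always accepted. The iteration is therefore the continuous map $T(\mu)=\mu+\alpha(\mu)d(\mu)$, and $f(T(\mu))<f(\mu)$ on $K\setminus\{\mu^C\}$. Any cluster point $\bar\mu$ of the iterates satisfies

$$f(T(\bar\mu))=\lim_{j\to\infty}f(\mu^{(j)})=f(\bar\mu),$$

and so $\bar\mu=\mu^C$. Since $K$ is compact, this establishes the first result.

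**Theorem 1** *Assume (H1)–(H3) and (5). For every $\mu^{(0)}$ near enough to $\mu^C$, the PR iterates satisfy $\mu^{(j)}\to\mu^C$ and $u^{(j)}\to u^C$.*

### 3.2 Convergence of the regularized minimizers

The limit $C\to0$ depends on property (G18), namely

$$\operatorname{dist}(\mathcal M_C,u_0)\to0\quad\text{as }C\to0. \tag{7}$$

The next statement spells out two conditions which are implicit in (G33): the unregularized minimizer is unique, and the limit is an equilibrium. The second is automatic for compact $P$, by passing to the limit in (1) along a subsequence.

**Theorem 2** *Let $u_0$ be the unique global minimizer in (2) for $C=0$, and assume (7). If $C_n\to0$ and global minimizers $u^{C_n}$ converge to $\bar u\in\mathcal M_0$, then $\bar u=u_0$.*

*Proof* Minimality and the triangle inequality give

$$\|u^{C_n}-u_T\|\le\|u_0-u_T\|+\operatorname{dist}(\mathcal M_{C_n},u_0).$$

In the limit $\|\bar u-u_T\|\le\|u_0-u_T\|$, so $\bar u=u_0$ by uniqueness. ∎

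### 3.3 Gradient systems

Suppose that $N=\nabla_uF$ with $F\in C^3$, so that $\nabla_uN$ is symmetric and of class $C^1$. Let $\mu_0$ be interior to $P$, and set

$$L=\nabla_uN(u_0;\mu_0),\qquad Y=\ker L,\qquad X=Y^\perp .$$

Then $L$ maps $X$ bijectively onto itself.

Glasner makes two hypotheses. The first is that the kernel is accounted for by hidden parameters. That is, the equilibria near $(u_0,\mu_0)$ form a $C^2$ graph over $(y,\mu)\in Y\times\mathbb R^p$:

$$N(z(y,\mu);\mu)=0,\qquad z(y,\mu)=u_0+y+x^*(y,\mu), \tag{8}$$

with $x^*\in X$ and $x^*(0,\mu_0)=0$. The second is that the distance to $u_T$ has a nondegenerate minimum on this graph at $u_0$. Only the following consequence is needed:

$$\nabla G(0)=0\ \text{ and }\ \nabla^2G(0)\text{ is nonsingular, where }\ G(y)=\tfrac12\|z(y,\mu_0)-u_T\|^2. \tag{9}$$

**Theorem 3** *For a gradient system as above satisfying (8) and (9), there are a neighborhood $V$ of $u_0$ and a $C^1$ map $u^*(\mu,C)$, defined near $(\mu_0,0)$, such that $u^*(\mu_0,0)=u_0$ and, for $C\ne0$, $u^*(\mu,C)$ is the only solution of (1) in $V$. Thus $\mathcal M_C$ is locally parameterized by $\mu$ for small $C>0$, and*

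$$\operatorname{dist}(\mathcal M_C,u_0)=O(C). \tag{10}$$

*Proof* For $C\neq0$ and $(u,\mu)$ near $(u_0,\mu_0)$, there is a unique representation

$$u=z(y,\mu)+Cx,\qquad x\in X,\quad y\in Y, \tag{11}$$

in which $y$ is the $Y$-component of $u-u_0$. Because $N(z;\mu)=0$, equation (1) divided by $C$ reads

$$\Phi(x,y;\mu,C)\equiv\Big(\int_0^1\nabla_uN(z+sCx;\mu)\,ds\Big)x+u_T-z-Cx=0. \tag{12}$$

The map $\Phi$ is $C^1$, including at $C=0$.

Set $\mu=\mu_0$ and $C=0$, so that $\Phi=\nabla_uN(z;\mu_0)x+u_T-z$. Differentiating (8) gives $\nabla_uN(z;\mu_0)z_y=0$. By symmetry $z_y^T\nabla_uN(z;\mu_0)=0$ as well, and therefore

$$z_y^T\,\Phi(x,y;\mu_0,0)=z_y^T(u_T-z)=-\nabla G(y). \tag{13}$$

At $y=0$ the injective map $z_y$ takes values in $\ker L=Y$, so its range is $Y$. Hence $\nabla G(0)=0$ means that $u_0-u_T\in X$. There is then a unique $x_0\in X$ with $Lx_0=u_0-u_T$, which says that $\Phi(x_0,0;\mu_0,0)=0$.

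Suppose that the derivative of $\Phi$ in $(x,y)$ at this zero annihilates $(\xi,\eta)\in X\times Y$. Differentiating (13) in that direction gives $\nabla^2G(0)\eta=0$, so $\eta=0$. What remains is $L\xi=0$, so $\xi=0$. The derivative is thus invertible, and the implicit function theorem provides a locally unique $C^1$ solution $x(\mu,C)$, $y(\mu,C)$ of (12). Substituting it into (11) defines $u^*(\mu,C)$, and $u^*(\mu_0,C)=u_0+O(C)$ gives (10).

For uniqueness in a fixed neighborhood $V$, take any sequence of solutions of (1) with $(u,\mu,C)\to(u_0,\mu_0,0)$ and $C\neq0$. Then $y\to0$ and $Cx=u-z\to0$, so the integral in (12) tends to $L$. Since $L$ is invertible on $X$, the $X$-component of (12) forces $x\to x_0$. These solutions therefore eventually lie on the branch just constructed. ∎

The neighborhood of $\mu_0$ obtained here does not depend on $C$, whereas the original argument requires $\|\mu-\mu_0\|=O(C^2)$.

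### 3.4 General step constants

This section is not needed for Theorems 1–3. It treats step constants for which (5) may fail, such as (G32) and the choice $\alpha\equiv1$ used in Glasner's computations. Condition (5) is weakened to

$$2A^0-2^{-k}\alpha_0H\ \text{ is nonsingular for }k=0,1,2,\dots \tag{14}$$

In other words, no eigenvalue of $\alpha_0(A^0)^{-1}H$ is one of the resonant values $2,4,8,\dots$. For given $A^0$ and $H$, this excludes only finitely many $\alpha_0\in[0,1]$.

**Theorem 4** *Assume (H1)–(H3) and (14). Then the conclusion of Theorem 1 holds.*

*Proof* With $C_\alpha$ fixed, the algorithm is invariant under linear changes of parameters, so we may take $A^0=I$. The map $d$ is then $C^1$ with derivative $-H$ at $\mu^C$. Choose $B$ and $K$ as in Sect. 3.1.

For a trial $\mu'=\mu+td$, put $d'=d(\mu')$ and $e=(2I-tH)d$. The mean value inequality and (6) give

$$d'=e-d+o(|d|),\qquad \frac4t\big(f(\mu)-f(\mu')\big)=2\,d\cdot e+o(|d|^2).$$

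Here $o(|d|^m)$ is a term bounded by $\varepsilon|d|^m$, where $\varepsilon\to0$ as $B$ shrinks, uniformly over all trials. Squaring the first relation and adding the second yields

$$\frac4t\big(f(\mu)-f(\mu')\big)+|d'|^2-|d|^2=|e|^2+o(|d|^2). \tag{15}$$

The matrices in (14) tend to $2I$, so their inverses are uniformly bounded. The trial step $2^{-k}\alpha(\mu)$ differs from $2^{-k}\alpha_0$ by at most $|\alpha(\mu)-\alpha_0|$. For small $B$, the right side of (15) is therefore at least $c|d|^2$, with a fixed $c>0$.

By (6), there is $\tau>0$ such that every trial with $t\le\tau$ and $d\ne0$ is accepted. Thus halving terminates, and the accepted steps satisfy $t_j\ge\min(\alpha(\mu^{(j)}),\tau/2)$.

If $\inf_j\alpha(\mu^{(j)})=0$, then $f(\mu^{(j)})$ decreases to $0$ by (4), which forces $\mu^{(j)}\to\mu^C$. Otherwise $t_j\ge t_*>0$ for all $j$. Each accepted step lowers $f$, so summing (15) gives

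$$c\sum_j|d(\mu^{(j)})|^2\le\frac4{t_*}f(\mu^{(0)})+\max_B|d|^2 .$$

Hence $d(\mu^{(j)})\to0$, and again $\mu^{(j)}\to\mu^C$. In both cases $u^{(j)}=u^*(\mu^{(j)})\to u^C$. ∎

## 4 Example: failure at resonance

The choice (G32) is $C_\alpha=\|(A^0)^{-1}Q^0\|^{-1}$, where $Q^0$ is the second derivative of $u^*$ at $\mu^C$. The following smooth example shows that (14) cannot be dropped, even for this choice.

Let $U=\mathbb R^2$, $P=\mathbb R$ and $u_T=(2,0)$. Let $h(s)=\exp(-1/s^2)\sin^2(\pi/s)$, with $h(0)=0$, and define

$$u^*(\mu)=(\cos\theta,\sin\theta),\qquad \theta(\mu)=2\arctan\Big(\frac\mu2\exp\int_0^\mu\frac{h(s)}s\,ds\Big).$$

For a fixed $C>0$, take $N(u;\mu)=(1+C)u^*(\mu)-Cu_T-u$. The regularized flow is $u_t=(1+C)(u^*(\mu)-u)$, so (H3) holds globally.

The function $\theta$ is smooth, odd and increasing. It satisfies $\theta'(0)=1$, and $\theta'/\sin\theta=(1+h)/\mu$ for $\mu\neq0$. The objective $f=\frac52-2\cos\theta$ is a strictly increasing function of $|\mu|$. At its minimizer $\mu^C=0$ we have $A^0=1$, $H=2$ and $Q^0=(-1,0)$. Thus (H1) and (H2) hold, and (G32) gives $C_\alpha=1$. Since $\|u_T-u^*\|\ge1$, it follows that $\alpha\equiv1$, whereas (G31) would require $\alpha_0<1/2$.

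The increment is $d=-2\sin\theta/\theta'=-2\mu/(1+h)$, so that

$$|\mu+d|=\varphi(|\mu|),\qquad\varphi(s)=s\,\frac{1-h(s)}{1+h(s)} .$$

Since $\varphi'(0)=1$, the map $\varphi$ is strictly increasing on $[\frac1{n+1},\frac1n]$ for all large $n$. It fixes both endpoints and satisfies $\varphi(s)<s$ between them. If $\frac1{n+1}<|\mu^{(0)}|<\frac1n$, every full step therefore lowers $f$ and is accepted, but $|\mu^{(j)}|\to\frac1{n+1}$. Such starting values occur in every neighborhood of $\mu^C$.

## 5 Conclusion

The local theory of the two algorithms rests on two identities. Taylor's formula (6) gives convergence of the PR algorithm under Glasner's step size bound. Identity (13) shows that, after scaling, the regularized equilibrium equation of a gradient system is nonsingular at a nondegenerate minimizer.

The step size bound is seldom necessary. By Theorem 4, halving alone gives local convergence unless a trial step is resonant. This is consistent with Glasner's observation that $\alpha=1$ caused no instability in his computations. Convergence from distant initial guesses is not addressed by these arguments.
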